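# Effects of non-Gaussian gates on the statistical complexity of matchgate circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bu, Koh, Li, Luo and Zhang showed that $k$ uses of a resource channel of finite free robustness increase the Rademacher complexity of quantum transition probabilities by at most a factor exponential in $k$. We ask how far the dependence on $k$ can be lowered. For a group of free unitaries and a unitary resource, we prove an additive bound in which each resource gate costs the metric entropy of its conjugacy class. Our main result is a lower bound showing that matchgate circuits with SWAP gates attain this cost up to logarithms. With $n$ qubits, $n\le k\le\mathrm{poly}(n)$ SWAP gates and $m\ge nk$ samples, the worst-case complexity is $\sqrt{nk/m}$ up to powers of $\log m$. Without SWAP gates it is $\sqrt{n/m}$ up to such factors, although these circuits have order $n^2$ parameters. The lower bound comes from a construction: every diagonal unitary on $q$ qubits can be implemented to constant error with matchgates, ancillas and $O(q\,2^{q/2})$ SWAP gates. This count is optimal up to a polynomial in $q$. For $1\ll k\ll n$ our complexity bounds do not match.

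## I. Introduction

The amount of data needed to train a quantum model depends on how many different patterns the model can fit. The Rademacher complexity [1] measures this ability. For quantum circuits, statistical complexity has been bounded in terms of the number of gates [2, 3] and the amount of magic [4].

Bu, Koh, Li, Luo and Zhang [5] studied it within general resource theories. They considered the probability that a circuit maps one computational basis state to another. Adding $k$ uses of a channel with free robustness $\gamma$ multiplies the complexity of these probabilities by at most $(1+2\gamma)^k$. For $n$-qubit IQP circuits with $k$ CCZ gates, they obtained the much smaller bound $O(\sqrt{(n^2+k\log n)/m})$ on $m$ samples. There a resource gate costs only $O(\log n)$ bits. How cheap can a resource gate be in other classically simulable theories?

We answer this question, in the regime $n\le k\le \mathrm{poly}(n)$, for matchgates [6, 7], which become universal when SWAP is added [8]. Ref. [5] mentions this class but does not analyze it. A matchgate circuit with $k$ SWAP gates can be written with $O(n^2+nk)$ gates; see Refs. [9, 10] for normal forms. Gate counting [3] then gives $\sqrt{(n^2+nk)/m}$ up to logarithms, which is the best earlier bound we know.

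We show that the term $n^2$ can be replaced by $n$, up to logarithms. So the parameter count greatly overstates what a free circuit can fit. In contrast, the term $nk$ cannot be improved beyond logarithms in the regime above: each SWAP gate makes nearly $n$ further bits readable with constant bias.

The lower bound rests on a table lookup whose SWAP count is about the square root of the table size. For Clifford+$T$ circuits, square-root lookups and diagonal unitaries are due to Low, Kliuchnikov and Schaeffer [11] and to Gosset, Kothari and Wu [12]. They store the table in free CNOT gates, which matchgates do not provide. We instead store $r^2$ phases in a matrix of dimension $O(r)$, and read any one of them as the determinant acquired by a filled set of fermionic modes. The construction uses generalized quantum signal processing [13].

The upper bounds use a decoupling argument and a short sketch of fermionic Gaussian overlaps. The sketch combines two known devices: trace estimation from bilinear sketches [14] and the Poisson estimator of an exponential [15]. It is followed by the information argument used for random access codes [16]. Moving non-Gaussian gates to one end of a circuit and compressing them into few modes follows Ref. [9].

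## II. Preliminaries

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $\log$ has base two. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### A. Quantum-generated function classes

As in Ref. [5], an $n$-qubit unitary $U$ defines the function
$$f_U(x,y)=|\langle y|U|x\rangle|^2,\qquad x,y\in\{0,1\}^n .$$
All qubits are measured, and ancillas are counted in $n$.

### B. Statistical complexity

Let $\Omega$ be a set of unitaries and let $S=((x_i,y_i))_{i=1}^m$ be a sample. With independent uniform signs $\epsilon_i$, the empirical and worst-case Rademacher complexities are
$$\hat R_S(\Omega)=\mathbb E_\epsilon\sup_{U\in\Omega}\frac1m\sum_{i=1}^m\epsilon_if_U(x_i,y_i),\qquad R_m(\Omega)=\max_{|S|=m}\hat R_S(\Omega).$$

### C. Free and resource gates

For a group $\mathcal O$ of unitaries and a unitary $\Psi$, let $\mathcal O_\Psi^{(k)}$ be the set of products of elements of $\mathcal O$ and at most $k$ copies of $\Psi$. Put
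$$\mathcal K=\{G^\dagger\Psi G:G\in\mathcal O\}\cup\{I\}.$$
The metric entropy $H(\delta)$ is the natural logarithm of the least size of a $\delta$-net of $\mathcal K$ in operator norm, with the net contained in $\mathcal K$.

Let $\mathcal M$ be the group generated by global phases and nearest-neighbor matchgates on a line of $n$ qubits. Let $\mathcal M^{(k)}$ be the set of circuits made of matchgates and at most $k$ nearest-neighbor SWAP gates.

## III. Results

### A. Statistical complexity bounds

We begin with a bound for any unitary resource theory.

**Theorem 1.** *Let $\mathcal O$ be a group of unitaries and let $\Psi$ be unitary. Given $S=((x_i,y_i))_{i=1}^m$, put $S'=((y_i,y_i))_{i=1}^m$. For every $\delta>0$,*
$$\hat R_S(\mathcal O_\Psi^{(k)})\le\sqrt{\hat R_{S'}(\mathcal O)}+\sqrt{\frac{2kH(\delta)}m}+2k\delta .$$

The proof is in Appendix B. Theorem 1 has no exponential factor and does not involve the robustness. It does not imply the bound of Ref. [5], because it uses a different sample and takes a square root of the free complexity.

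Independence of the robustness matters for matchgates. Every linear combination of the channels in $\mathcal M$ preserves the span of the Majorana operators, and SWAP does not. Its free robustness relative to $\mathcal M$ is therefore infinite. On the other hand, $H(\delta)=O(n\log(1/\delta))$ for $\delta\le1/2$. In this case we can also avoid the square-root loss.

**Theorem 2.** *For all $n,m\ge2$ and $k\ge0$,*
$$R_m(\mathcal M^{(k)})\le C\sqrt{\frac{n\log^Cm+nk\log m}{m}} .$$

The proof is in Appendix C. The exponent of the logarithm is large, and we have not optimized it.

The next construction shows how far these bounds can be improved. Ancillas are placed after the data qubits.

**Theorem 3.** *Let $q\ge6$ and $0<\eta\le1/2$.*

*(a) Let $r$ be a power of two with $q\le r\le2^{q/2}$. For every diagonal unitary $\mathsf D$ on $q$ qubits, there is a circuit $U$ of matchgates and $O(2^qr^{-1}\log(r/\eta))$ SWAP gates, with $O(r)$ ancillas, such that*
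$$\big\|U|\psi\rangle|0\rangle-(\mathsf D|\psi\rangle)|0\rangle\big\|\le\eta\quad\text{for all unit vectors }\psi. \tag{1}$$
*In particular, $O(2^{q/2}(q+\log(1/\eta)))$ SWAP gates suffice.*

*(b) For large $q$, some diagonal unitary requires $c\sqrt{2^q/q}$ SWAP gates to satisfy Eq. (1), however many ancillas are used.*

The proof is in Appendix D. It leads to our main lower bound.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following holds. Put*
$$N(n,k)=n+\min\left\{\frac{k^2}{\log^2(k+2)},\ \frac{nk}{\log n},\ 2^{c_0n}\right\}.$$
*Then for all $n,m\ge2$ and $k\ge0$,*
$$R_m(\mathcal M^{(k)})\ge c\min\left\{1,\sqrt{N(n,k)/m}\right\}.$$

The proof is in Appendix E. Writing $\tilde\Theta$ for equality up to powers of $\log m$, Theorems 2 and 4 give
$$R_m(\mathcal M)=\tilde\Theta\big(\sqrt{n/m}\big)\quad\text{for }m\ge n,$$
$$R_m(\mathcal M^{(k)})=\tilde\Theta\big(\sqrt{nk/m}\big)\quad\text{for }n\le k\le\mathrm{poly}(n),\ m\ge nk .$$
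Thus matchgates attain the entropy term of Theorem 1 up to logarithms. Both estimates also hold for the Gaussian complexity, which is within a factor $O(\log m)$ of the Rademacher complexity [1].

We now compare these results with the two kinds of bound in Ref. [5].

***Example 1:*** Suppose that $\hat R_S(\mathcal M^{(k)})\le g(k)\hat R_S(\mathcal M)$ for all $n$ and $S$. Taking $n=k\ge2$ and $m=k^2$ shows that $g(k)\ge c\sqrt k/\log^Ck$. For worst-case complexities this exponent is the right one, since Theorems 2 and 4 give
$$R_m(\mathcal M^{(k)})\le C\sqrt{k+1}\,(\log m)^C\,R_m(\mathcal M).$$

***Example 2:*** The IQP bound $O(\sqrt{(n^2+k\log n)/m})$ fails for matchgates. At $k=n^2$ and $m=n^3$ it would give $O(\sqrt{(\log n)/n})$, whereas Theorem 4 gives $R_m\ge c/\sqrt{\log n}$.

### B. Generalization error bounds

Following Ref. [5], the loss of a channel on $(x,y)$ is one minus the probability that it maps $x$ to $y$. Let $\mathrm{er}_D$ be the mean loss under a distribution $D$, and let $\mathrm{er}_S$ be the mean loss on $S\sim D^m$.

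**Proposition 5.** *Let $n\ge4$, $m\ge2$ and $k\ge0$.*

*(a) For every $D$ and $0<\delta<1$, with probability at least $1-\delta$, all $U\in\mathcal M^{(k)}$ satisfy*
$$\mathrm{er}_D(U)\le \mathrm{er}_S(U)+C\sqrt{\frac{n\log^Cm+nk\log m+\log(2/\delta)}m}.$$

*(b) For some $D$,*
$$\mathbb E_S\sup_{U\in\mathcal M^{(k)}}[\mathrm{er}_D(U)-\mathrm{er}_S(U)]\ge c\min\{1,\sqrt{N(n,k)/m}\}.$$

*(c) Let $m\le cN(n,k)$. For every learning algorithm that outputs a channel, there is a $D$ on which its expected error is at least $3/8$, while some $U\in\mathcal M^{(k)}$ has error at most $1/4$.*

The proof is in Appendix E. By part (c), changing the training method cannot avoid the lower bound.

## IV. Conclusion

We determined the worst-case Rademacher complexity of matchgate circuits up to logarithms, both without SWAP gates and with $n\le k\le\mathrm{poly}(n)$ of them. In the second regime each gate is worth about $n$ bits. This matches an additive upper bound that holds for every group of free unitaries.

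Two questions remain. For $1\ll k\ll n$ and $m\ge nk$, our bounds place $mR_m^2$ between $n+k^2$ and $nk$, up to logarithms, and we do not know its true order. We also do not know whether the square root of the free complexity in Theorem 1 is ever necessary.

## Appendix A: Basic properties of matchgate circuits

Let $c_1,\dots,c_{2n}$ be the Jordan–Wigner Majorana operators, so that $Z_j=-ic_{2j-1}c_{2j}$. For $v\in\mathbb R^{2n}$, the operator $c(v)=\sum_\alpha v_\alpha c_\alpha$ has norm $|v|$. Each $G\in\mathcal M$ satisfies $Gc(v)G^\dagger=c(O_Gv)$ for some $O_G\in SO(2n)$, and every such rotation occurs [7, 8].

**(P1) Overlaps.** The covariance matrix of $G|y\rangle$ is
$$J(G,y)=\sum_{j=1}^n(-1)^{y_j}B_j(G),\qquad B_j(G)=O_G(e_{2j-1}e_{2j}^T-e_{2j}e_{2j-1}^T)O_G^T .$$
Note that $\|B_j(G)\|_F=\sqrt2$.

The states $G|y\rangle$ and $G'|y\rangle$ have equal parity. By the Bloch–Messiah normal form [17], in suitable modes the first is the vacuum, and the second is a product of empty modes and pairs $\cos\theta_a|00\rangle+\sin\theta_a|11\rangle$. Put $u_a=\sin^2\theta_a$ and $\Delta=(J(G,y)-J(G',y))/2$. Then $\Delta^T\Delta$ equals $u_aI_4$ on the $a$th pair and vanishes elsewhere. Hence $\|\Delta\|\le1$, and
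$$|\langle y|G^\dagger G'|y\rangle|^2=\prod_a(1-u_a),\qquad \sum_au_a^j=\frac{(-1)^j}4\operatorname{Tr}\Delta^{2j}. \tag{2}$$

**(P2) Passive unitaries.** A $d\times d$ unitary $W$ induces a number-conserving unitary $\Lambda(W)\in\mathcal M$ on any $d$ consecutive modes. The map $\Lambda$ is a homomorphism, and $\Lambda(W)$ fixes the vacuum. If $|1_T\rangle$ has exactly the modes in $T$ filled, then $\langle1_T|\Lambda(W)|1_T\rangle=\det W_{T,T}$ [7].

**(P3) CZ gates.** The fermionic swap $\mathrm{SWAP}\cdot\mathrm{CZ}$ is a matchgate, and conjugation by it exchanges two adjacent operators $Z_j$. So a CZ between any two qubits costs one SWAP, and $\mathcal M^{(k)}=\mathcal M^{(k)}_\Psi$ for $\Psi=\mathrm{CZ}_{12}$.

A conjugate of $\Psi$ by a matchgate circuit has the form $(I+P+P'-PP')/2$. Here $P=-ic(v_1)c(v_2)$ and $P'=-ic(v_3)c(v_4)$ for orthonormal vectors $v_1,\dots,v_4$. If the corresponding vectors of two conjugates differ by at most $\delta$, the operators differ by at most $4\delta$.

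A $\delta$-separated subset of the unit ball of a $d$-dimensional real normed space has at most $(1+2/\delta)^d$ points. It follows that
$$H(\delta)\le1+8n\ln(1+8/\delta). \tag{3}$$

**(P4) Classical logic.** The rotation $e^{i\theta X_jX_{j+1}}$ is a matchgate. Conjugating it by $\mathrm{CZ}_{aj}$, with $a\notin\{j,j+1\}$, multiplies its generator by $Z_a$. Let $\Pi$ be any diagonal projector on at most two other qubits. Expanding $\Pi$ in products of $Z$ operators implements
$$\exp(i\pi\Pi X_jX_{j+1}/2)$$
with at most eight CZ gates. This gate flips the pair $(j,j+1)$, with a phase $i$, exactly when $\Pi=1$.

Store each ancilla bit as an adjacent pair $00$ or $11$. A Boolean circuit with $s$ two-input gates can then be evaluated with $O(s)$ ancillas and $O(s)$ SWAP gates. The phases cancel when the evaluation is reversed.

## Appendix B: Proof of Theorem 1

Fix the outputs $y_1,\dots,y_m$, and define
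$$\mathcal Q=\sup_{\phi_1,\dots,\phi_m}\mathbb E_\epsilon\sup_{G\in\mathcal O}\frac1m\sum_i\epsilon_i|\langle\phi_i|G|y_i\rangle|^2,$$
where the $\phi_i$ are arbitrary unit vectors.

**Lemma 6.** $\hat R_S(\mathcal O_\Psi^{(k)})\le\mathcal Q+\sqrt{2kH(\delta)/m}+2k\delta$.

*Proof.* Moving the free gates to the end writes every circuit as $GV$, where $G\in\mathcal O$ and $V$ is a product of $k$ elements of $\mathcal K$. Replacing each factor by a net point changes every probability by at most $2k\delta$. It leaves at most $e^{kH(\delta)}$ choices of $V$.

For each choice, let $Z_V=\sup_Gm^{-1}\sum_i\epsilon_if_{GV}(x_i,y_i)$. Taking $\phi_i=V|x_i\rangle$ shows that $\mathbb EZ_V\le\mathcal Q$. Changing one sign changes $Z_V$ by at most $2/m$. The bounded differences inequality therefore gives
$$\mathbb Ee^{t(Z_V-\mathbb EZ_V)}\le e^{t^2/2m}.$$
Hence $\mathbb E\max_VZ_V\le\mathcal Q+\sqrt{2kH(\delta)/m}$. ∎

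**Lemma 7.** *Let $\epsilon'$ be an independent copy of $\epsilon$. Then*
$$\mathcal Q^2\le\sup\ \frac1m\sum_i\mathbb E\Big[\epsilon_i\epsilon_i'\,|\langle y_i|G_\epsilon^\dagger G_{\epsilon'}|y_i\rangle|^2\Big], \tag{4}$$
*where the supremum is over all maps $\epsilon\mapsto G_\epsilon\in\mathcal O$.*

*Proof.* For such a map, put $A_i=\mathbb E[\epsilon_iG_\epsilon|y_i\rangle\langle y_i|G_\epsilon^\dagger]$. Then
$$\mathbb E\frac1m\sum_i\epsilon_i|\langle\phi_i|G_\epsilon|y_i\rangle|^2=\frac1m\sum_i\langle\phi_i|A_i|\phi_i\rangle\le\Big(\frac1m\sum_i\operatorname{Tr}A_i^2\Big)^{1/2}.$$
The quantity $\operatorname{Tr}A_i^2$ is the $i$th expectation in Eq. (4). Take the supremum over the maps and the $\phi_i$. ∎

The products $\epsilon_i\epsilon'_i$ are independent uniform signs, and $G_\epsilon^\dagger G_{\epsilon'}\in\mathcal O$. So Eq. (4) gives $\mathcal Q^2\le\hat R_{S'}(\mathcal O)$. Together with Lemma 6, this proves Theorem 1.

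## Appendix C: Proof of Theorem 2

We estimate the overlaps in Eq. (4) from separate short descriptions of the two circuits.

**Lemma 8.** *Let $m\ge n\ge2$. There are a random map $\sigma:\mathcal M\to\{0,1\}^\ell$, with $\ell\le Cn\log^Cm$, and functions $h_y$ with $|h_y|\le C$, such that for all $G,G'\in\mathcal M$ and all $y$,*
$$\Big|\mathbb E_\sigma h_y(\sigma(G),\sigma(G'))-|\langle y|G^\dagger G'|y\rangle|^2\Big|\le C/m .$$

*Proof.* We may assume that $m$ exceeds a large constant. Put
$$L=9\ln m,\qquad K=\lceil e^2L\rceil,\qquad Q=2K^3,\qquad d=Q^5,\qquad\lambda=Q^8 .$$
With $\Delta$ and $u_a$ as in (P1), let $s_j=\sum_au_a^j$ and $F(t)=\prod_a(1-tu_a)$. We must estimate $F(1)$. The error bounds in Steps 1–3 assume $s_1\le L$, and Step 4 removes this assumption.

*Step 1: Reduction to power sums.* The $j$th coefficient of $F$ has modulus at most $L^j/j!$. So on $[0,1]$, the function $F$ is within $e^{-K}\le1/m$ of its Taylor polynomial of degree $K$.

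Let $\mathcal I=[0,1-K^{-2}]$. By the extremal growth property of Chebyshev polynomials, every real polynomial $p$ of degree at most $K$ satisfies
$$|p(1)|\le\cosh\Big(K\operatorname{arccosh}\big(1+\tfrac2{K^2-1}\big)\Big)\max_{\mathcal I}|p|\le6\max_{\mathcal I}|p| .$$
By the Hahn–Banach theorem, there is a signed measure $\mu$ on $\mathcal I$, of total variation at most 6, with $p(1)=\int p\,d\mu$ for all such $p$.

For $t\in\mathcal I$ we have $-\ln F(t)=\sum_{j\ge1}t^js_j/j$. The terms with $j>Q$ sum to at most $LK^2e^{-2K}\le1/m$. Consequently,
$$F(1)=\int\exp\Big(-\sum_{j\le Q}t^js_j/j\Big)\,d\mu(t)+O(1/m). \tag{5}$$

*Step 2: Bounded estimators of the power sums.* Draw independent $2n\times d$ matrices $\Gamma_1,\dots,\Gamma_{2Q}$ with independent $N(0,1/d)$ entries. One *block* of $\sigma(G)$ lists the matrices
$$\Gamma_a^TB_j(G)\Gamma_b\qquad(j\le n,\ a\ne b).$$
Each entry is rounded to the nearest multiple of $2^{-Q^2}$ in $[-2,2]$. A block has $nQ^{O(1)}$ bits.

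Put $X_{ab}=\Gamma_a^T\Delta\Gamma_b$. For $j\le Q$, define
$$T_j=\frac{(-1)^j}4\operatorname{Tr}(X_{12}X_{23}\cdots X_{2j,1}).$$
Since $\mathbb E\Gamma_a\Gamma_a^T=I$, independence and Eq. (2) give $\mathbb ET_j=s_j$. By linearity, the string $y$ and the blocks of $G$ and $G'$ determine approximations $\tilde X_{ab}$ to $X_{ab}$. Let $\tau_j$ be $T_j$ evaluated on these approximations and clipped to $[-Q,Q]$.

We use the standard Gaussian norm and concentration estimates [18]. For a fixed matrix $M$, except with probability $Ce^{-cd/Q^2}$,
$$\|M\Gamma_a\|\le(1+Q^{-1})\|M\|+\frac{\|M\|_F}{\sqrt d},\qquad\big|\|M\Gamma_a\|_F-\|M\|_F\big|\le\frac{\|M\|_F}Q .$$
Apply these on both sides of $\Delta$, $B_j(G)$ and $B_j(G')$, and take a union bound using $n\le m\le e^Q$. Outside an event $\mathcal E$ of probability at most $e^{-Q^2}$, all entries being rounded lie in $[-2,2]$, and
$$\|\tilde X_{ab}-X_{ab}\|_F\le nd\,2^{-Q^2},\qquad\big|\|X_{ab}\|_F-2\sqrt{s_1}\big|\le\frac{6\sqrt{s_1}}Q . \tag{6}$$
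Equation (6) holds for every value of $s_1$. When $s_1\le L$, we also have $\|X_{ab}\|\le1+3/Q$ and $\|X_{ab}\|_F\le3\sqrt L$ outside $\mathcal E$.

Bound two factors of the trace in Frobenius norm and the others in operator norm. Outside $\mathcal E$ this gives $|T_j|\le9e^6L\le Q-1$. By telescoping the product and using Eq. (6), rounding changes $T_j$ by at most $e^{-Q}$. Thus $|\tau_j-T_j|\le e^{-Q}$ outside $\mathcal E$.

To control $\mathcal E$, use the Gaussian moment bound $(\mathbb E\|M\Gamma_a\|_F^p)^{1/p}\le\sqrt p\,\|M\|_F$ for $p\ge2$. Applying it twice, and then Hölder's inequality, gives
$$(\mathbb ET_j^2)^{1/2}\le(8j\sqrt L)^{2j}=e^{O(Q\ln Q)}.$$
The Cauchy–Schwarz inequality on $\mathcal E$ now yields
$$|\mathbb E\tau_j-s_j|\le2e^{-Q}. \tag{7}$$

*Step 3: A bounded estimator of the exponential.* For $t\in\mathcal I$, let $Y=\sum_{j\le Q}t^j\tau_j/j$ and $\bar Y=\mathbb EY$. Then $|Y|\le Q^2$, and $\bar Y\ge-1$ by Eq. (7). Use $2\lambda$ independent blocks to obtain copies $Y_1,\dots,Y_{2\lambda}$. For $0\le\nu\le2\lambda$, put
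$$W_\nu(t)=\prod_{a\le\nu}(1-Y_a/\lambda).$$
We have $\mathbb EW_\nu=(1-\bar Y/\lambda)^\nu$ and
$$0\le W_\nu\le\exp\Big(-\sum_{a\le\nu}Y_a/\lambda\Big)\le e^{2Q^2}.$$
Hoeffding's inequality gives $\Pr[W_\nu>e^3]\le e^{-Q^4/4}$. So replacing $W_\nu$ by $\min\{W_\nu,e^3\}$ changes its mean by $O(1/m)$.

The Poisson weights $\pi_\nu=e^{-\lambda}\lambda^\nu/\nu!$ satisfy
$$\sum_{\nu\ge0}\pi_\nu(1-\bar Y/\lambda)^\nu=e^{-\bar Y}.$$
The terms with $\nu>2\lambda$ contribute at most $e\Pr[\mathrm{Poisson}(\lambda+1)>2\lambda]=O(1/m)$. Therefore, by Eqs. (5) and (7), the statistic
$$Z=\int\sum_{\nu\le2\lambda}\pi_\nu\min\{W_\nu(t),e^3\}\,d\mu(t)$$
satisfies $\mathbb EZ=F(1)+O(1/m)$. It is bounded by $6e^3$ for every value of $s_1$.

*Step 4: Distant states.* Add one more independent block. Let $h_y=Z$ if this block gives $\|\tilde X_{12}\|_F\le4\sqrt{\ln m}$, and let $h_y=0$ otherwise. Recall that $F(1)\le e^{-s_1}$, and apply Eq. (6) in three cases.

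- If $s_1\le\ln m$, the test passes with probability at least $1-1/m$.
- If $\ln m<s_1\le L$, both $F(1)$ and $\mathbb EZ$ are $O(1/m)$, and the test is independent of $Z$.
- If $s_1>L$, both $F(1)$ and the probability of passing are at most $1/m$.

In each case $\mathbb Eh_y=F(1)+O(1/m)$. The $2\lambda+1$ blocks contain $nQ^{O(1)}$ bits in total. ∎

*Proof of Theorem 2.* Since $R_m\le1$, we may assume $n,k\le m$. Fix a map $\epsilon\mapsto G_\epsilon$ and a realization of $\sigma$. Put
$$\Sigma=\sigma(G_\epsilon),\qquad\Sigma'=\sigma(G_{\epsilon'}),\qquad\beta_i(\Sigma)=\mathbb E[\epsilon_i\mid\Sigma].$$
Pinsker's inequality and the independence of the signs give
$$\sum_i\mathbb E\beta_i^2\le2\sum_iI(\epsilon_i:\Sigma)\le2I(\epsilon:\Sigma)\le2\ell\ln2,$$
where the mutual information is measured in nats. Hence
$$\sum_i\mathbb E[\epsilon_i\epsilon'_ih_{y_i}(\Sigma,\Sigma')]=\sum_i\mathbb E[\beta_i(\Sigma)\beta_i(\Sigma')h_{y_i}(\Sigma,\Sigma')]\le C\sum_i(\mathbb E|\beta_i|)^2\le C\ell .$$
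Average over $\sigma$. Lemmas 7 and 8 give $\mathcal Q^2\le C(\ell+1)/m$. Now apply Lemma 6 and Eq. (3) with $\delta=m^{-2}$. ∎

## Appendix D: Proof of Theorem 3

### 1. Storing a table in a determinant

Let $r=2^s$, and index the rows and columns of $r\times r$ matrices by $\mathbb F_2^s$. Put $\mathsf Z_a=\operatorname{diag}((-1)^{a\cdot v})_v$, and let $\mathsf H$ be the normalized Hadamard matrix. The $r^2$ real Pauli matrices
$$P_{ab}=\mathsf Z_a\mathsf H\mathsf Z_b\mathsf H$$
are orthogonal and satisfy $\operatorname{Tr}(P_{ab}P_{a'b'}^T)=r\,\delta_{aa'}\delta_{bb'}$.

**Lemma 9.** *For any angles $\theta_{ab}$, there is a real $r\times r$ matrix $A$ with $\|A\|\le1$ such that $20\operatorname{Tr}(P_{ab}A)\equiv\theta_{ab}\pmod{2\pi}$ for all $a,b$.*

*Proof.* Take $\theta_{ab}\in[0,2\pi)$. Choose independent mean-zero random variables $\xi_{ab}\in\{\theta_{ab},\theta_{ab}-2\pi\}$, and put
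$$A_0=\frac1r\sum_{a,b}\xi_{ab}P_{ab}^T .$$
Then $\operatorname{Tr}(P_{ab}A_0)=\xi_{ab}$.

For real unit vectors $u,v$, Parseval's identity gives $\sum_{a,b}(u^TP_{ab}^Tv)^2=r$. By Hoeffding's inequality,
$$\Pr[u^TA_0v>10]\le e^{-50r/\pi^2}<81^{-r}.$$
The unit sphere has a $1/4$-net with at most $9^r$ points, and $\|A_0\|$ is at most twice the maximum of $u^TA_0v$ over pairs of net points. So some outcome has $\|A_0\|\le20$. Take $A=A_0/20$. ∎

Dilate $A$ to a real orthogonal matrix, and define the $2r\times2r$ unitaries
$$V_{ab}=\begin{pmatrix}P_{ab}&0\\0&iI\end{pmatrix}\begin{pmatrix}A&\sqrt{I-AA^T}\\\sqrt{I-A^TA}&-A^T\end{pmatrix}.$$
They satisfy $\operatorname{Re}\operatorname{Tr}V_{ab}=\operatorname{Tr}(P_{ab}A)$ and $(\det V_{ab})^4=1$. For $\varphi(z)=\exp(10i(z+z^{-1}))$, it follows that
$$\det\varphi(V_{ab})=\exp(20i\operatorname{Re}\operatorname{Tr}V_{ab})=e^{i\theta_{ab}}. \tag{8}$$

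We realize this matrix function with the following result.

**Lemma 10** (Ref. [13], Corollary 5). *Let $p$ be a complex polynomial of degree $t$ with $|p|\le1$ on the unit circle. There are $E_0,\dots,E_t\in U(2)$, depending only on $p$, such that for every unitary $V$ the matrix*
$$(E_t\otimes I)(V\oplus I)\cdots(E_1\otimes I)(V\oplus I)(E_0\otimes I)$$
*has upper left block $p(V)$.*

Choose a multiple of four $d=O(\log(r/\eta))$ such that $\zeta=20^{d+1}/(d+1)!$ is at most $\eta^2/(8r)$. Put
$$p(z)=\frac{z^d}{1+\zeta}\sum_{j=0}^d\frac{(10i(z+z^{-1}))^j}{j!}.$$
This polynomial has degree $2d$. On the unit circle, Taylor's theorem gives $|p|\le1$ and $|p(z)-z^d\varphi(z)|\le2\zeta$. Take the product over the $2r$ eigenvalues of $V_{ab}$. Since $(\det V_{ab})^d=1$, Eq. (8) gives
$$|\det p(V_{ab})-e^{i\theta_{ab}}|\le4r\zeta .$$

Let $W_{ab}$ be the $4r\times4r$ unitary that Lemma 10 builds from $V_{ab}$. Take $4r$ work modes, and let $|\mathrm F\rangle=|1^{2r}0^{2r}\rangle$. By (P2), $\langle\mathrm F|\Lambda(W_{ab})|\mathrm F\rangle=\det p(V_{ab})$. Therefore
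$$\big\|\Lambda(W_{ab})|\mathrm F\rangle-e^{i\theta_{ab}}|\mathrm F\rangle\big\|^2\le8r\zeta\le\eta^2. \tag{9}$$

### 2. The circuit

Split the data string as $x=(a,b,w)$, with $a,b\in\mathbb F_2^s$. First compute all the parities $a\cdot v$ and $b\cdot v$ into ancillas. Each nontrivial parity needs one XOR with an earlier one, so by (P4) this takes $O(r)$ ancillas and SWAP gates.

Let $n_v$ be the occupation number of work mode $v$. Controlled on the address, the operator
$$\Lambda(\mathsf Z_a)=\prod_v(-1)^{(a\cdot v)n_v}$$
is a product of $r$ CZ gates between parity ancillas and work modes. The same holds for $\mathsf Z_b$. Every other factor of $W_{ab}$ is independent of the address, and so is free by (P2). This includes the factor containing the table. Thus the address-controlled $\Lambda(W_{ab})$ costs $4rd$ SWAP gates.

For each of the $2^q/r^2$ values $w_0$, do the following.

1. Compute a flag for $w=w_0$.
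2. Controlled on the flag, fill the first $2r$ work modes by $r$ pair flips.
3. Apply the address-controlled $\Lambda(W_{ab})$ built from the phases of $\mathsf D$ at $(a,b,w_0)$.
4. Reverse steps 2 and 1.

Finally, uncompute the parities. Each round costs $O(q+rd)=O(rd)$ SWAP gates, and all rounds use the same $O(r)$ ancillas. This gives the stated counts.

Consider a basis input $|x\rangle$. If the work modes are empty, a round with $w_0\ne w$ acts exactly as the identity, because passive unitaries fix the vacuum. By Eq. (9), the round with $w_0=w$ gives the desired state plus an error of norm at most $\eta$. Later rounds fix the desired state and preserve the norm of the error.

The whole circuit commutes with $Z_j$ on every data qubit. So the errors for different $x$ are orthogonal, and Eq. (1) holds for superpositions. Taking $r=2^{\lfloor q/2\rfloor}$ gives the last claim of part (a). ∎

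### 3. Optimality of the gate count

For $g:\{0,1\}^{q-2}\to\{0,1\}$, let $\mathsf D_g|x\rangle=(-1)^{x_1g(x_3,\dots,x_q)}|x\rangle$. Suppose that $U$ satisfies Eq. (1) for $\mathsf D_g$, and put
$$U_g=e^{-i\pi X_1X_2/4}\,U\,e^{i\pi X_1X_2/4}.$$
The ideal version of $U_g$ maps $|00,v,0\rangle$ to $|g(v)g(v),v,0\rangle$, up to a phase. Since $\eta^2\le1/4$,
$$\big|\langle g(v)g(v),v,0|U_g|00,v,0\rangle\big|^2\ge3/4. \tag{10}$$
Hence the expectation of $U_g^\dagger Z_1U_g$ in $|00,v,0\rangle$ has sign $(-1)^{g(v)}$ and modulus at least $1/2$.

Suppose that at most $k$ SWAP gates suffice for every $g$. Write $U_g=GV$ as in Lemma 6. By (P3), the operator $V^\dagger(G^\dagger Z_1G)V$ is determined by the number of SWAP gates and at most $4k+2$ unit vectors.

The ancilla components of these vectors lie in a complex subspace of dimension at most $4k+2$. A passive unitary on the ancillas moves this subspace into the first $4k+2$ ancilla modes, and it fixes all our input states. We may therefore take the vectors to lie in $\mathbb R^{2(q+4k+2)}$.

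For equal gate counts, two lists whose vectors differ by at most $\delta$ give operators that differ by at most $(8k+2)\delta$. So lists belonging to different functions $g$ are $1/(8k+2)$-separated. The packing bound in (P3) gives
$$2^{2^{q-2}}\le(k+1)(16k+5)^{2(q+4k+2)(4k+2)}.$$
Thus $2^q\le C(k+1)(q+k)\log(k+2)$, which proves part (b). ∎

## Appendix E: Proofs of Theorem 4 and Proposition 5

Say that a class *stores $M$ bits* if there are distinct inputs $x_1,\dots,x_M$ and outputs $y_j^0\ne y_j^1$ with the following property. For every $g\in\{0,1\}^M$, some $U$ in the class satisfies $f_U(x_j,y_j^{g_j})\ge3/4$ for all $j$.

**Lemma 11.** *For a suitable $c_0$, the class $\mathcal M^{(k)}$ stores at least $\max\{\lfloor n/2\rfloor,cN(n,k)\}$ bits.*

*Proof.* Let $x_j$ have a single particle in mode $2j$. Apply a fermionic swap to modes $2j-1$ and $2j$ exactly when $g_j=1$. This stores $\lfloor n/2\rfloor$ bits without SWAP gates.

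Next use Theorem 3(a) with $\eta=1/2$, together with Eq. (10). For some constant $C_1\ge1$, it stores $2^{q-2}$ bits using at most $C_1r$ qubits and $C_12^qr^{-1}\log r$ SWAP gates. Set $c_0=1/(2C_1)$. Let $r$ be the largest power of two with
$$C_1r\le\min\{n,\ k/\log(k+2)\}. \tag{11}$$
If no $r\ge8$ qualifies, then $N(n,k)=n+O(1)$, and the first construction suffices.

Otherwise, let $q$ be the largest integer with $q\le r$ and $C_12^q\log r\le kr$. The value $2\log r$ satisfies both conditions. So $q\ge6$, Theorem 3(a) applies, and
$$2^q\ge r^2,\qquad2^q\ge\min\Big\{2^r,\frac{kr}{2C_1\log r}\Big\}.$$
If the minimum in Eq. (11) is $k/\log(k+2)$, the first inequality gives $2^q\ge ck^2/\log^2(k+2)$. If it is $n$, then $r\ge c_0n$, and the second gives $2^q\ge c\min\{2^{c_0n},nk/\log n\}$. The better of the two constructions stores at least $cN(n,k)$ bits. ∎

Let $M$ be the number of stored bits. Put $M'=\min\{M,m\}$ and $z_j=(x_j,y_j^1)$ for $j\le M'$. Given real numbers $a_j$, choose $g_j=1$ exactly when $a_j>0$. The resulting circuit has $f_U(z_j)\ge3/4$ when $a_j>0$, and $f_U(z_j)\le1/4$ otherwise. Therefore
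$$\sup_U\sum_ja_jf_U(z_j)\ge\frac12\sum_ja_j+\frac14\sum_j|a_j| . \tag{12}$$

*Proof of Theorem 4.* Form a sample of size $m$ from the points $z_j$, using each at least $\lfloor m/M'\rfloor\ge m/(2M')$ times. Let $a_j$ be the sum of the signs attached to $z_j$. Then $\mathbb Ea_j=0$, and Khintchine's inequality gives $\mathbb E|a_j|\ge\sqrt{m/(4M')}$. Equation (12) yields
$$\hat R_S(\mathcal M^{(k)})\ge\tfrac18\sqrt{M'/m}.$$
Lemma 11 completes the proof. ∎

*Proof of Proposition 5.* For losses in $[0,1]$, the standard bound [1] states that, with probability at least $1-\delta$, the generalization error is uniformly at most $2\hat R_S+3\sqrt{\ln(2/\delta)/(2m)}$. The classes $\{1-f_U\}$ and $\{f_U\}$ have the same Rademacher complexity. So part (a) follows from Theorem 2.

For part (b), let $D$ be uniform on $z_1,\dots,z_{M'}$, where $2\le M'\le m$. Let $a_j$ be the empirical frequency of $z_j$ minus $1/M'$. Then $\sum_ja_j=0$, and
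$$\mathrm{er}_D(U)-\mathrm{er}_S(U)=\sum_ja_jf_U(z_j).$$
Each $ma_j$ is a centered binomial variable with variance at least $m/(2M')\ge1/2$. Comparing its second and fourth moments gives $\mathbb E|a_j|\ge c/\sqrt{mM'}$. Now apply Eq. (12).

For part (c), choose $c$ so that $m\le M/4$. Draw $g\in\{0,1\}^M$ uniformly, and let $D_g$ be uniform on the pairs $(x_j,y_j^{g_j})$. Some circuit in $\mathcal M^{(k)}$ has error at most $1/4$ on $D_g$.

A fresh input is absent from the training sample with probability at least $3/4$. On that event its bit $g_j$ is independent of the learned channel, so the expected loss is at least $1/2$. Hence the expected error is at least $3/8$ for some $g$. ∎
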